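# Contact number and rate of convergence in the method of feasible directions

Claude

*Autonomous unpublished manuscript*

## Problem statement and contact number

We consider the convex program

$$\min\{F(x)\mid x\in\mathbb R^n,\ f_t(x)\le 0\ \ \forall t\in T\},\tag{P}$$

with admissible domain $S$ and optimal value $\hat F$. Blum and Oettli [1] treat it by a method of feasible directions in which $F$ and $f_t$ are replaced by approximants. With linear approximants they obtain an error $O(1/k)$ after $k$ steps. They obtain geometric convergence when $F$ and the approximants are strongly convex.

We ask for which problems the linear approximants already give geometric convergence, and whether a closer approximant is always at least as fast. For nondegenerate problems the first question leads to an integer $N$ and a ratio of curvatures $\kappa$. The answer to the second is no.

Our first assumption is

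(A1)
- $T$ is a compact metric space; $F$ and the $f_t$ are convex;
- $F$ is of class $C^3$; $f_t(x)$, $\nabla f_t(x)$, $\nabla^2f_t(x)$ are continuous on $T\times\mathbb R^n$;
- $S_0=\{x\in S\mid F(x)\le F^0\}$ is bounded, for a fixed $F^0>\hat F$.

At a solution $\hat x$ we require

(A2)
- $f_t(\hat x)=0$ holds for finitely many indices $t_1,\dots,t_m$, with $m\ge1$;
- a neighbourhood of $t_i$ in $T$ is an open subset of $\mathbb R^{q_i}$, where $q_i=0$ means that $t_i$ is isolated;
- there $f_t(x)$ is $C^3$ in $(t,x)$, and $\partial_t^2f_{t_i}(\hat x)$ is negative definite.

Choose small closed balls $U_i$ about the $t_i$, and put

$$\psi_0=F-\hat F,\qquad \psi_i(x)=\max_{t\in U_i}f_t(x)\quad(i=1,\dots,m).$$

This is the usual local reduction [2]. Near $\hat x$ the maximum is attained at a single point $t_i(x)=t_i+O(|x-\hat x|)$, the function $\psi_i$ is convex and $C^3$, and $\nabla\psi_i(x)=\nabla f_{t_i(x)}(x)$. Let

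$$g_i=\nabla\psi_i(\hat x),\qquad A=\nabla^2F(\hat x),\qquad B_i=\nabla^2\psi_i(\hat x),\qquad G_i=\partial_t\nabla f_{t_i}(\hat x)\in\mathbb R^{q_i\times n},$$

$$E=\{v\mid g_i\cdot v=0,\ i=1,\dots,m\}.$$

For a symmetric matrix $Q$ we write $Q(v)=v\cdot Qv$. The *contact number* of P is

$$N=\sum_{i=1}^m(1+q_i).$$

For finite $T$ it is the number of active constraints. Our last assumption is

(A3)
- $g_1,\dots,g_m$ are linearly independent, and $\sum_{i=0}^mu_ig_i=0$ with $u_i>0$, $\sum_{i=0}^m u_i=1$;
- $H=u_0A+\sum_{i=1}^mu_iB_i$ is positive definite on $E$;
- the $N$ vectors consisting of $g_1,\dots,g_m$ and the rows of the $G_i$ have rank $\min\{N,n\}$.

When $N=1<n$ we define

$$\kappa=\min_{0\ne v\in E}\frac{H(v)}{A(v)}\in(0,\infty].$$

## Iterative scheme and worst-case error

Fix $\alpha\in(0,\infty]$, $\beta>0$ and a norm $\|\cdot\|$. For $x\in S$ let

$$\varphi_t(d)=f_t(x)+\nabla f_t(x)\cdot d,\qquad M(d)=\max\{\nabla F(x)\cdot d,\ \varphi_t(d)\ (f_t(x)\ge-\alpha)\}.$$

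One step consists in finding a solution $d$ of

$$\tau=\min\{M(d)\mid \|d\|\le\beta\},\tag{1}$$

and then a solution $x^+=x+\lambda d$ of

$$\min\{F(x+\lambda d)\mid 0\le\lambda\le1,\ x+\lambda d\in S\}.\tag{2}$$

This is the scheme of [1] with linear approximants. For finite $T$ it goes back to Zoutendijk [3] and to Topkis and Veinott [4].

Any sequence $\{x^k\}$ generated in this way is called a *run*. Put $\delta_k=F(x^k)-\hat F$, and let $\Delta_k$ be the supremum of $\delta_k$ over all runs that start in $S_0$. The letters $c,C$ denote positive constants, which may depend on P, $\alpha$, $\beta$ and the norm. A norm is called Euclidean if it comes from an inner product.

**Theorem 1:** Assume (A1)–(A3). For every norm and every $\beta$ we have $\Delta_k\le C/k$, and:

a) If $N\ge n$, then $\Delta_k\le C(1-c)^k$.

b) If $N=1<n$, then $\Delta_k\le C(1-c)^k$ for $\kappa>2$, and $\Delta_k\le C/k^3$ for $\kappa=2$.

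For all sufficiently small $\beta$ we have moreover:

c) Let $2\le N<n$. If some $q_i>0$, or if the norm is Euclidean, then $\Delta_k\ge c/k$.

d) Let $N=1<n$. Let the norm be Euclidean, and let $\kappa$ be attained at an eigenvector for the largest eigenvalue of $H$ on $E$, taken with respect to this norm. Then $\Delta_k\ge c/k$ for $\kappa<2$, and $\Delta_k\ge c/k^3$ for $\kappa=2$.

The eigenvector condition in d) always holds for $n=2$. In any dimension it holds for the Euclidean norms with $\|v\|^2=H(v)$ on $E$. Hence, under (A1)–(A3), *$\Delta_k$ decreases geometrically for all norms and all $\beta$ if and only if either $N\ge n$, or $N=1$ and $\kappa>2$.* We do not determine the exact order for large $\beta$, or for a prescribed norm, in the cases left out by c) and d). Single runs are treated in theorem 2.

For finite $T$, Pironneau and Polak [5] showed that one of Zoutendijk's procedures can be sublinear, and that another converges geometrically when the solution is a vertex. Statement a) is a semi-infinite version of the latter fact, and its proof follows an idea of Dunn [6] for the conditional gradient method. A bound $O(1/k)$ for a related linearization method is given in [7]. Lower bounds from zigzagging originate with Canon and Cullum [8]. Our lemma 8 follows a fixed point of a rescaled transversal variable, a device used in [9] for the Frank–Wolfe method on $\ell_p$-balls. To our knowledge b), c) and d) are new. In b) the convergence is fast although the linearized problem at $\hat x$ has an $(n-1)$-dimensional set of solutions.

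**Example 1:** Let $n\ge2$. Minimize $\frac12|x-3e_n|^2$ subject to $\frac b2(|x|^2-1)\le0$, with the standard norm $|\cdot|$ and small $\beta$. Here $A=I$ and $H=\kappa I$ with $\kappa=3b/(b+2)$. So $\Delta_k$ has exact order $1/k$ for $0<b<4$ and exact order $1/k^3$ for $b=4$, and it decreases geometrically for $b>4$.

**Example 2:** Let $n\ge3$, $0\le q\le n-1$, and write $x=(x',x'',x_n)$ with $x'\in\mathbb R^q$. Take the standard norm, $\alpha=\infty$, small $\beta$, and

$$F(x)=-x_n,\qquad f_t(x)=2t\cdot x'-|t|^2+|x''|^2+x_n^2-1\quad(t\in\mathbb R^q,\ |t|\le2).$$

For every $q$ the set $S$ is the unit ball. Our scheme coincides with that of [1] for the single constraint $f(x)=|x|^2-1$ and the nonlinear approximant

$$\varphi(x,\xi)=f(\xi)-\sum_{j>q}(\xi_j-x_j)^2 .$$

As $q$ grows, this approximant increases from the tangent plane towards $f$. We have $N=q+1$ and $A=0$. Thus $\Delta_k$ decreases geometrically for $q=0$ and for $q=n-1$, but has exact order $1/k$ for every $q$ in between.

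## Upper bounds

We write $X\lesssim Y$ for $X\le CY$, uniformly in $x$ and in the run, and $X\asymp Y$ if also $Y\lesssim X$. For $x\in S_0$, $x\ne\hat x$, let

$$\delta=F(x)-\hat F,\qquad r=|x-\hat x|,\qquad p=\lambda d,$$

$$s_i=-\psi_i(x),\qquad \sigma=\sum_{i=1}^mu_is_i,\qquad L=\sum_{i=0}^mu_i\psi_i(x)=u_0\delta-\sigma .$$

A superscript $+$ refers to $x^+$. The function $L$ is convex and has its minimum $0$ at $\hat x$, with Hessian $H$. By (A3),

$$|v|^2\lesssim H(v)+\sum_{i=1}^m(g_i\cdot v)^2\qquad\forall v.\tag{3}$$

Applying this to $v=x-\hat x$ we obtain, near $\hat x$,

$$r^2\lesssim L+\sigma^2\lesssim\delta,\qquad L\lesssim r^2,\qquad \sigma\lesssim\delta\lesssim r.\tag{4}$$

In particular $\hat x$ is the only solution, and $r$ is small whenever $\delta$ is small.

**Lemma 1:** We have $-\tau\gtrsim\delta$ and $\delta-\delta^+\gtrsim\min\{|\tau|,\tau^2/|d|^2\}\gtrsim\tau^2$. Hence $\Delta_k\lesssim1/k$.

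Proof (cf. lemmas 2–4 of [1]): By (A3) there is an $\tilde x$ with $\max_tf_t(\tilde x)<0$. For small $c$ the point $\xi=\hat x+c\delta(\tilde x-\hat x)$ satisfies $F(\xi)-F(x)\le-\delta/2$ and $f_t(\xi)\le-c'\delta$ for all $t$. By convexity $-M(\xi-x)\gtrsim\delta$. Since $M$ is convex and $M(0)=0$, shrinking $\xi-x$ by a fixed factor gives $-\tau\gtrsim\delta$.

The difference $F(x+\lambda d)-F(x)$, and those $f_t(x+\lambda d)$ with $f_t(x)\ge-\alpha$, are at most $\lambda\tau+C\lambda^2|d|^2$. The other $f_t(x+\lambda d)$ are at most $-\alpha+C\lambda$. So $\lambda=c\min\{1,|\tau|/|d|^2\}$ is admissible in (2) and lowers $F$ by at least $\lambda|\tau|/2$. Finally $\delta^+\le\delta-c\delta^2$ gives $\delta_k\lesssim1/k$. q.e.d.

All runs therefore enter any prescribed level set after a bounded number of steps, and from now on we assume $\delta$ to be small. We take the $U_i$ so small that their indices all occur in $M$. For the indices outside the $U_i$ we have $f_t(x)\le-c$.

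**Lemma 2:** We have $|\tau|\lesssim r$, and

$$\nabla F(x)\cdot d=\tau,\qquad \max_{t\in U_i}\varphi_t(d)=\tau\quad(i=1,\dots,m).\tag{5}$$

Proof: Averaging $\nabla F(x)\cdot d$ and the $\varphi_{t_i(x)}(d)$ with the weights $u_i$ gives $\tau\ge-\sigma+\nabla L(x)\cdot d\ge-Cr$.

Fix $i\in\{0,\dots,m\}$. The $g_j$ with $j\ne i$ are linearly independent, so there is a short vector $v$ with $g_j\cdot v<0$ for all $j\neq i$. At $v$ all the affine functions in $M$, except those belonging to $\psi_i$, are at most $-c<\tau$. If the $i$-th expression in (5) were less than $\tau$, a small move from $d$ towards $v$ would lower $M$. q.e.d.

Let $\rho=r+|p|$, so that $\rho\lesssim\sqrt\delta$. Taylor's formula and (5) give

$$\delta^+-\delta=\lambda\tau+\tfrac12A(p)+O(\rho|p|^2),\tag{6}$$

$$\nabla F(x^+)\cdot p=\lambda\tau+A(p)+O(\rho|p|^2),\tag{7}$$

and, if $q_i=0$,

$$\psi_i(x^+)=-(1-\lambda)s_i+\lambda\tau+\tfrac12B_i(p)+O(\rho|p|^2).\tag{8}$$

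A step is called *good* if $\delta^+\le(1-c)\delta$.

**Lemma 3:** If $N\ge n$, every step is good.

Proof: Let $\hat M(v)$ be the maximum of $g_0\cdot v$ and of $f_t(\hat x)+\nabla f_t(\hat x)\cdot v$, $t\in\bigcup U_i$. Let $v$ range over a bounded set. Choosing $t=t_i+\varepsilon G_iv$ with a small fixed $\varepsilon$, we find

$$\hat M(v)\ge g_i\cdot v+c|G_iv|^2\qquad(i=0,\dots,m;\ G_0=0).$$

Since $\sum u_ig_i=0$ with all $u_i>0$, this yields $\hat M(v)\gtrsim\sum_i(|g_i\cdot v|+|G_iv|^2)$. By the rank condition $\hat M(v)\gtrsim|v|^2$.

Now take $v=x+d-\hat x$. At the point $x+d$, the linearizations at $x$ and at $\hat x$ differ by $O(r^2+r|d|)$. Hence $\hat M(v)\le\tau+\delta+C(r^2+r|d|)$. With (4) we get $|d|^2\lesssim\delta+\sqrt\delta\,|d|$, that is, $|d|^2\lesssim\delta$. Lemma 1 completes the proof. q.e.d.

Suppose next that all $q_i=0$ and $m<n$. Let $P$ be the orthogonal projector onto $E$, and put

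$$z=PH(x-\hat x).$$

The linear map $v\mapsto(g_1\cdot v,\dots,g_m\cdot v,PHv)$ is injective by (A3). So $s_1,\dots,s_m,z$ are local coordinates at $\hat x$, and $r\asymp|z|+\sigma$.

Let $E(x)$ be the space of all $v$ for which the numbers $\nabla\psi_i(x)\cdot v$, $i=0,\dots,m$, coincide. The $g_i-g_0$ are linearly independent and $E(\hat x)=E$. Therefore the projection of $\nabla L(x)$ onto $E(x)$ is $\bar z=z+O(r^2)$.

**Lemma 4:** Let all $q_i=0$ and $m<n$. Then $|\tau|\asymp r$. Moreover there is a $c$ such that $|d|<c$ implies $r\lesssim\sigma$.

Proof: If $\bar z\ne0$, inserting $-\varepsilon\bar z/|\bar z|$ in (1), with a small fixed $\varepsilon$, shows $|\tau|\gtrsim|\bar z|$. Also $|\tau|\gtrsim\delta\gtrsim\sigma+r^2$. So $|\tau|\gtrsim r$, and the converse is in lemma 2. By (5), $\tau=-\sigma+\nabla L(x)\cdot d$. Hence $r\lesssim\sigma+r|d|$, which gives the second assertion. q.e.d.

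**Lemma 5:** Let $N=1<n$ and $\kappa\ge2$. Then every single run converges geometrically. Moreover $\Delta_k\lesssim k^{-3}$, and $\Delta_k\lesssim(1-c)^k$ if $\kappa>2$.

Proof: Call a step *full* if $\lambda=1$, *blocked* if $\lambda<1$ and $\psi_1(x^+)=0$, and *free* otherwise. By lemmas 1 and 4, for each fixed $\eta>0$ the steps with $r^2\ge\eta\delta$ are good.

— In a full step $|d|=|p|\lesssim\sqrt\delta$. Such a step is good by lemma 1. By lemma 4 and (4) it can occur only if $L\lesssim\delta^2$.

— In a free step $\nabla F(x^+)\cdot p=0$, so (7) gives

$$\lambda|\tau|=A(p)+O(\rho|p|^2)\lesssim|p|^2 .$$

Since $\lambda\gtrsim|p|$, it follows that $|p|\gtrsim|\tau|\gtrsim r$. By (5), $g_1\cdot p=\lambda(\tau+s_1)+O(r|p|)=O(|p|^2)$. Thus $\bar p=Pp$ differs from $p$ by $O(|p|^2)$. Substituting for $\lambda\tau$ in (6) and (8), we obtain

$$L^+-L=\lambda\sigma+\tfrac12(H-2A)(\bar p)+O(|p|^3),\tag{9}$$

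$$\psi_1(x^+)=-(1-\lambda)s_1+\tfrac12(B_1-2A)(\bar p)+O(|p|^3).\tag{10}$$

— On $E$ we have $u_1(B_1-2A)=H-(2-u_0)A\ge\frac12u_0H$. By (10), a step from a point with $s_1=0$ cannot be free. At such a point $L=u_0\delta$ and $r^2\gtrsim\delta$, so the step is good and is not full. Hence it is blocked. Consequently *all steps after the first blocked one are blocked and good.*

— For a sufficiently small $\eta$, every free step with $r^2\le\eta\delta$ satisfies

$$L^+-L\gtrsim r\delta\gtrsim\delta(\sqrt L+\delta).\tag{11}$$

If $A(\bar p)\le H(\bar p)/4$, then (9) gives $L^+-L\gtrsim|p|^2\gtrsim r\delta$. Otherwise $\lambda|\tau|\asymp|p|^2$. Since $\sigma=u_0\delta-L\gtrsim\delta$, we then have $\lambda\sigma\gtrsim|p|^2\delta/r$. This term dominates the remainder in (9), for the following reason. By lemma 4, either $r\lesssim\sigma$, in which case $\delta/r\gtrsim1$; or $|d|\ge c$, in which case $|p|\lesssim|p|^2/\lambda\lesssim r\le\eta\delta/r$. So again $L^+-L\gtrsim|p|^2\delta/r\gtrsim r\delta$.

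— In a free step with $r^2>\eta\delta$ we have $L\gtrsim\delta$ by (4), and $L^+\ge L-C\delta^{3/2}$ by (9). The step is good, so it multiplies $L/\delta$ by at least $1+c$.

Together with (11), this shows that every free step raises $L/\delta^2$ by at least a fixed amount. Hence a full step is preceded by at most $J$ consecutive free steps, where $J$ is a constant.

Nor can a run end in an infinite sequence of free steps. Along such a sequence $L/\delta$ would increase while staying below $u_0$, so only finitely many steps could have $r^2>\eta\delta$. After these, $L$ would increase, although $L\le u_0\delta\to0$.

So a run either contains a blocked step or has a full step among any $J+1$ consecutive ones. In both cases it converges geometrically.

— Let $\kappa>2$. Then (9) gives for every free step

$$L^+-L\gtrsim|p|^2\gtrsim r^2\gtrsim L+\delta^2 .$$

If $j\ge1$ consecutive free steps start with error $\delta$, it follows that $(1+c)^j\delta^2\lesssim u_0\delta$, that is, $\delta\lesssim(1+c)^{-j}$.

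The first $k$ steps of a run consist of three stretches, possibly empty: one that ends with the last full step among them, one of free steps, and one of blocked steps. One of these has length at least $k/3$, and in each case $\delta_k\lesssim(1-c)^k$.

— Let $\kappa\ge2$. Consider $j$ consecutive free steps with $r^2\le\eta\delta$, during which the error stays above half its initial value $\bar\delta$. By (11) each of them raises $\sqrt L$ by at least $c\bar\delta$. After $i$ of them, therefore, $r\gtrsim i\bar\delta$. By lemmas 1 and 4,

$$\bar\delta\gtrsim\sum_{i<j}i^2\bar\delta^2,\qquad\text{so}\qquad j\lesssim\bar\delta^{-1/3}.$$

Any other step is good, or is blocked and followed by a good one. Thus the error falls by a fixed factor within $O(\bar\delta^{-1/3})$ steps. Summing a geometric series, it falls below $\varepsilon$ within $O(\varepsilon^{-1/3})$ steps. q.e.d.

## Lower bounds

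In this section $N<n$. We take $\beta$ so small that the following holds for $x$ near $\hat x$ and $\|d\|\le\beta$. Outside the $U_i$ we have $\varphi_t(d)\le-c$. On each $U_i$ with $q_i>0$, the function $t\mapsto\varphi_t(d)$ is strongly concave and has an interior maximum. Since $\Delta_k$ is nonincreasing, it suffices to consider large $k$.

**Lemma 6:** If some $q_i>0$, then $\Delta_k\gtrsim1/k$.

Proof:

— Let $t_i'$ maximize $\varphi_t(d)$ on $U_i$. By the optimality conditions for (1) there are $\omega_0,\dots,\omega_m\ge0$ with sum 1 such that $d$ minimizes, on the ball, the scalar product with

$$\nu=\omega_0\nabla F(x)+\sum_{i\ge1}\omega_i\nabla f_{t_i'}(x).$$

By (5), $\tau=\sum_{i\ge1}\omega_if_{t'_i}(x)+\nu\cdot d\le\nu\cdot d$. Hence $|\nu|\lesssim|\tau|\lesssim r$. On the other hand,

$$\nu=\sum_{i\ge0}(\omega_i-u_i)g_i+\sum_{i\ge1}u_iG_i^T(t_i'-t_i)+O\big(r+\chi_1(\chi_1+\chi_2)\big),$$

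where $\chi_1=\max|t_i'-t_i|$ and $\chi_2=\max|\omega_i-u_i|$. By the rank condition, and since $\sum(\omega_i-u_i)=0$, the linear part has length $\gtrsim\chi_1+\chi_2$. The $U_i$ being small, we conclude that $\chi_1\lesssim r$.

The equation $\partial_t\varphi_{t_i'}(d)=0$ now gives

$$G_id=O(r).\tag{12}$$

It also gives $\varphi_{t_i(x)}(d)=\tau+O(r^2)$. Since $s_i+r^2\lesssim\delta\lesssim|\tau|$, we get

$$\nabla\psi_i(x)\cdot d=O(|\tau|)\qquad(i=0,\dots,m).\tag{13}$$

— Every extreme point $d$ of the solution set of (1) has $\|d\|=\beta$. Indeed, let $\|d\|<\beta$. Then $\nu=0$. So $\nabla F(x)$, the $\nabla f_{t_i'}(x)$ and the rows of the $\partial_t\nabla f_{t_i'}(x)$ span a space of dimension at most $N<n$. Take $v\ne0$ orthogonal to it. Replacing $d$ by $d\pm\varepsilon v$ changes neither $\nabla F(x)\cdot d$, nor the maximizers $t_i'$, nor the maxima. Hence $d$ is not extreme.

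We consider runs in which $d$ is always an extreme point, so that $\lambda\asymp|p|$.

— By (13), $L^+-L\ge-C\lambda|\tau|+\frac12H(p)-C\rho|p|^2$ and $g_i\cdot p=O(\lambda|\tau|+r|p|)$. With (3) this yields

$$c|p|^2\le L^+-L+C\lambda|\tau| .$$

Since $x^+$ minimizes $F$ on $[x,x^+]$, we have $\nabla F(x^+)\cdot p\le0$. By (6) and (7), therefore, $\lambda|\tau|\le2(\delta-\delta^+)+C\rho|p|^2$. Combining the two inequalities and summing over the run, we obtain

$$\sum_j\lambda_j^2\lesssim\delta_0,\qquad\text{hence}\qquad\sum_{j<k}\lambda_j\lesssim\sqrt{k\delta_0}.$$

By (12) and (4) it follows that

$$|G_i(x^k-x^0)|\lesssim\delta_0\sqrt k .\tag{14}$$

— By the rank condition there are $i$ and $v\in E$ with $G_iv\neq0$. Choose $v'$ with $g_j\cdot v'=-1$ for $j=1,\dots,m$. For large $C$ and small $\varepsilon$ the point $x^0=\hat x+\varepsilon v+C\varepsilon^2v'$ is admissible. It satisfies $\delta_0\lesssim\varepsilon^2$ and $|G_i(x^0-\hat x)|\gtrsim\varepsilon$.

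Take $\varepsilon=c/\sqrt k$ with small $c$. Then (14) gives $|G_i(x^k-\hat x)|\gtrsim\varepsilon$, and (4) gives $\delta_k\gtrsim\varepsilon^2$. q.e.d.

It remains to treat the case in which all $q_i=0$ and the norm is Euclidean. After a linear change of variables the norm is $|\cdot|$.

Let $h$ and $h_*$ be the largest and the smallest eigenvalue of $H_E=PH|_E$. Let $e$ be a unit eigenvector for $h$, and put $a=A(e)$, $b_i=B_i(e)$,

$$\mu=a\quad\text{if }m=1,\qquad \mu=\max\{a,\tfrac12b_1,\dots,\tfrac12b_m\}\quad\text{if }m\ge2.\tag{15}$$

For $m\ge2$ we have

$$h=u_0a+\sum u_ib_i\le(2-u_0)\mu<2\mu .$$

For $m=1$ we assume $h\le2\mu$. Thus $\chi=h/\mu$ lies in $(0,2]$. Let $I=\{i\mid b_i=2\mu\}$ if $\mu>a$, and $I=\emptyset$ otherwise. Write

$$z=\zeta e+y\ \ (y\perp e),\qquad \vartheta=|y|/|\zeta|,\qquad w=\beta|z|/\sigma,\qquad\varepsilon=\vartheta+r .$$

Fix $\eta_0\in(0,\frac12]$ with $(2-\eta_0)(1+h_*/h)>2$. Given a small $\eta>0$, call $x$ *regular* if $\sigma>0$ and

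- (i) $w\ge\chi/6$ and $\chi(1+1/w)\ge2-\eta_0/2$;
- (ii) $\varepsilon+r^2/\sigma\le\eta$;
- (iii) $I=\emptyset$, or $s_i=0$ for some $i\in I$.

**Lemma 7:** If $\eta$ is small enough and $x$ is regular, then $x^+$ satisfies (iii), and

$$\delta-\delta^+=\frac{(2\mu-a)(\sigma+\beta|z|)^2}{2\beta^2\mu^2}\,(1+O(\varepsilon)),\qquad\sigma^+=\sigma+O(r^2),\tag{16}$$

$$\beta|z^+|=\big((\chi-1)\beta|z|+\chi\sigma\big)(1+O(\varepsilon)),\qquad\vartheta^+\le\Theta\vartheta+Cr .\tag{17}$$

Here $\Theta\le1$ is a constant, and $\Theta<1$ if the eigenvalue $h$ is simple.

Proof:

— By (i), $r\asymp|z|$. By (5), $d$ lies in the affine space on which the $m+1$ active linearizations coincide. This space is parallel to $E(x)$ and has distance $O(\sigma)$ from $0$. On its intersection with the ball, $M(d)=-\sigma+\nabla L(x)\cdot d$. Minimizing this function, and using $\bar z=z+O(r^2)$, we find

$$d=-\beta z/|z|+O(r),\qquad|\tau|=(\sigma+\beta|z|)(1+O(r)).$$

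— Put $\lambda=\ell|\tau|/\beta^2$ with $0<\ell\le2/\mu$. As in (7) and (8),

$$\nabla F(x+\lambda d)\cdot d=|\tau|\,(-1+\ell a+O(\varepsilon)),$$

$$\psi_i(x+\lambda d)=-(1-\lambda)s_i+\lambda|\tau|\,(-1+\tfrac12\ell b_i+O(\varepsilon)).$$

For $\ell\le(1-C\varepsilon)/\mu$ all these expressions are negative. When $m=1$, this holds for $\psi_1$ because $\lambda|\tau|\lesssim r^2\le\eta\sigma$. For $\ell=(1+C\varepsilon)/\mu$ one of them is positive: the first if $\mu=a$, and otherwise the $\psi_i$ named in (iii).

Hence (2) selects $\ell=(1+O(\varepsilon))/\mu$. If $I\ne\emptyset$, then at this $\ell$ the function $F$ is still decreasing, and $\psi_j<0$ for $j\notin I$. The step is therefore stopped by some $i\in I$, which proves (iii) for $x^+$. Now (16) follows from (6) and (8).

— We have

$$z^+=z+\lambda PHd=z-\gamma H_Ez+O(r^2),\qquad \gamma h=\chi(1+1/w)(1+O(\varepsilon))\ge2-\eta_0,$$

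where $\gamma=\lambda\beta/|z|$ is bounded. Let $h'$ be an eigenvalue of $H_E$ on $e^\perp$. If $\gamma h'\ge1$, then $|1-\gamma h'|\le(h'/h)(\gamma h-1)$. If $\gamma h'<1$, then $|1-\gamma h'|/(\gamma h-1)$ is bounded by a constant less than 1, by the choice of $\eta_0$. Thus

$$|\zeta^+|=(\gamma h-1)|\zeta|+O(r^2),\qquad |y^+|\le\Theta(\gamma h-1)|y|+O(r^2).$$

Since $\gamma h-1\ge\frac12$ and $|\zeta|\asymp r$, this gives (17). q.e.d.

**Lemma 8:** a) If $\chi<2$, then $\Delta_k\gtrsim1/k$. If in addition $h$ is simple, there are runs with

$$\lim_{k\to\infty}k\delta_k=\frac{\beta^2(2\mu-h)^2}{2u_0^2(2\mu-a)}.\tag{18}$$

b) If $\chi=2$, then $\Delta_k\gtrsim k^{-3}$.

Proof: Since $s_1,\dots,s_m,z$ are local coordinates, we may start at a point that satisfies (iii) and has $\vartheta=0$, a prescribed $w$, and any small $\sigma=\sigma_0>0$. Here we use that $I\ne\emptyset$ only if $m\ge2$.

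a) The map $w\mapsto(\chi-1)w+\chi$ is a contraction with fixed point $w_*=\chi/(2-\chi)$. We have $w_*>\chi/6$ and $\chi(1+1/w_*)=2$, so (i) holds on a small interval centred at $w_*$. For regular points with $w$ in this interval we have $r\asymp\sigma\asymp\delta$, and lemma 7 gives

$$w^+=((\chi-1)w+\chi)(1+O(\varepsilon)).$$

If $\eta$ is small enough, $w^+$ lies in the interval again.

Start with $w=w_*$. As long as $\vartheta\le\eta/2$ the iterates are regular, and they satisfy $\vartheta_j\lesssim j\delta_0$ and $\delta_0-\delta_j\lesssim j\delta_0^2$. For $\sigma_0=c/k$ with small $c$, therefore, the first $k$ iterates are regular and $\delta_k\ge\delta_0/2\gtrsim1/k$.

If $h$ is simple, then $\Theta<1$ in (17). So $\vartheta_j\lesssim\delta_0$ for all $j$, all iterates are regular, and $\vartheta_j\to0$, $w_j\to w_*$. Then $\sigma+\beta|z|\sim2u_0\delta/(2-\chi)$. By (16), $1/\delta_{j+1}-1/\delta_j$ tends to the reciprocal of the right side of (18).

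b) Here $m=1$, and (17) reads $\beta|z^+|=(\beta|z|+2\sigma)(1+O(\varepsilon))$. Start with $w=1$ and $\sigma_0=(c/k)^3$. We show by induction for $j\le k$ that $x^j$ is regular and

$$\tfrac12\sigma_0\le\sigma_j\le\tfrac32\sigma_0,\qquad\tfrac12\sigma_0\le\beta|z_j|\le6(j+1)\sigma_0 .\tag{19}$$

Suppose this holds for all indices $i<j$. Then $r_i\lesssim k\sigma_0$ for these $i$. Lemma 7 gives

$$|\sigma_j-\sigma_0|\lesssim k^3\sigma_0^2=c^3\sigma_0,\qquad \vartheta_i\lesssim k^2\sigma_0\quad(i\le j).$$

Hence $\sum_{i<j}\varepsilon_i\lesssim c^3$. For small $c$ every partial product of the factors $1+O(\varepsilon_i)$ lies in $[\frac12,2]$, and (19) follows for $j$. Condition (i) holds since $w_j\ge\frac13$. Condition (ii) holds since $\varepsilon_j+r_j^2/\sigma_j\lesssim k^2\sigma_0$.

Finally $\delta_k\ge\sigma_k\ge\sigma_0/2$. q.e.d.

Lemmas 1, 3 and 5 prove the upper bounds of theorem 1. Statement c) follows from lemmas 6 and 8a), and d) from lemma 8, where now $\chi=\kappa$. For single runs, lemmas 5 and 8 have given

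**Theorem 2:** Assume (A1)–(A3).

a) If $N=1<n$ and $\kappa\ge2$, every run converges geometrically, for every norm and every $\beta$. For $\kappa=2$ the constants may depend on the run.

b) Let all $q_i=0$ and $m<n$, let the norm be Euclidean, and let $\beta$ be small. Suppose that the largest eigenvalue $h$ of $H$ on $E$ is simple, and that $m\ge2$ or $h<2a$. Then there are runs satisfying (18), with $\mu$ given by (15).

**Example 2 (continued):** The loss caused by the closer approximant is also visible on single runs. Let $q\le n-2$, let $x$ lie on the unit sphere near $\hat x=e_n$, and let $d=(d',d'',d_n)$ be an extreme solution of (1). Then $|d|=\beta$, as in lemma 6. By (5),

$$d_n=-\tau,\qquad(1+2x_n)\tau=2x'\cdot d'+|d'|^2+2x''\cdot d'' .$$

The optimality conditions read $x'+d'=-\omega d'$ and $x''=-\omega d''$ with some $\omega\ge0$. Hence $|d''|=\beta+O(r^2)$, $\omega=O(r)$, and

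$$|\tau|=\tfrac13(|x'|^2+2\beta|x''|)(1+O(r)).$$

Since $F$ is linear and $f(x+\lambda d)=\lambda(\tau-|d'|^2)+\lambda^2\beta^2$, the step ends on the sphere, with

$$\lambda=\frac{4|x'|^2+2\beta|x''|}{3\beta^2}\,(1+O(r)).$$

Moreover $|(x')^+|=|x'|\,(1-\lambda(1+O(r)))$ and $|(x'')^+|=\big|\,|x''|-\lambda|d''|\,\big|$.

For $q=0$ this gives $|(x'')^+|\sim|x''|/3$, so that $\delta_{k+1}/\delta_k\to1/9$.

For $q\ge1$ and $x'\ne0$, the ratio $w=\beta|x''|/|x'|^2$ satisfies

$$w^+=\tfrac13|w-4|+O(r)(1+w).$$

Hence $w\to1$ and $\lambda\sim2|x'|^2/\beta^2$. Then $|x'|^{-2}$ grows asymptotically by $4/\beta^2$ per step, and $\delta\sim|x'|^2/2$. Every such run therefore satisfies $k\delta_k\to\beta^2/8$, whereas from the same starting point the tangent plane reduces the error by a factor tending to 9 at each step.
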